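\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\begin{frontmatter}

\title{The population spike count determines the synaptic weights of stochastic neurons with variable-length memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of synaptic connections when spikes cannot be attributed to neurons, so that only the total number of spikes in each time bin is observed. The network consists of stochastic neurons with variable-length memory, in the logistic model of Ferreira, Pacola, Schiavone and Pena. We prove that, if the maximal memory length is large enough or infinite, this single integer-valued signal determines the number of neurons and the whole synaptic weight matrix, up to relabeling. This holds for every weight matrix, with no assumption of genericity, sparsity or connectedness, and it leads to consistent model selection. Identifiability also holds for strongly connected networks with the classical exponential leak. We then study the recording time. For sparse, weakly coupled networks of $N$ neurons with random quantized weights, an explicit procedure recovers the network exactly from $\exp((\log N)^{O(1)})$ bins, with a computational cost of the same order. In contrast, some sparse, weakly coupled networks require exponentially many bins.
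\end{abstract}

\end{frontmatter}

\section{Introduction}

A central aim of neuroscience is to relate the activity of a circuit to its wiring. Many recordings, however, do not resolve single cells. Multi-unit activity, local field potentials and the electroencephalogram add up the contributions of many neurons. One expects this summation to destroy the wiring diagram and to leave only a few averages. We show that, for neurons with variable-length memory, the whole diagram survives.

In the networks introduced by \citet{GL13}, a neuron spikes with a probability that depends on the input it has received since its own last spike. Estimators of the interactions in such networks were studied by \citet{DGLO19} and \citet{OR20}. In continuous time, \citet{DGNP22} and \citet{DS26} classify a synapse from the spike trains of its two endpoints. For sparse Hawkes networks, \citet{MS26} and \citet{L26} obtain recording times that are polylogarithmic and logarithmic, respectively, in the number of nodes. Our starting point is the work of \citet{FPSP24}, who propose likelihood-based model selection in a logistic version of the Galves--L\"ocherbach model. All these methods need to know which neuron emitted each spike. Ferreira et al.\ close by raising the case of population signals, for which they expect connections between populations to take the place of synapses.

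The results available for averaged activity concern summaries of the graph. \citet{B14} reconstruct the in-degree distribution from a global field, within a mean-field approximation. \citet{H13} express the average correlation through the frequencies of certain motifs, within a linear approximation. \citet{DF16} and \citet{CLO24} estimate the density of connections, and \citet{HMW26} identify a parametric branching model from aggregated counts. In some standard models the graph really is lost. In a linear Hawkes network with a common kernel, if all neurons have the same total outgoing weight, the summed activity is a univariate Hawkes process that does not otherwise depend on the graph. In a logistic network with one-step memory and no reset, all unions of directed rings with $N$ neurons and a common weight have the same count, a sum of $N$ independent two-state chains.

In this paper we prove that, in the model of \citet{FPSP24}, the law of the population count determines every network up to relabeling (Theorem~\ref{t1}). The neurons are identical and the network may be highly symmetric. What distinguishes the neurons is their memory: each one is temporarily labeled by the time of its last spike. For strongly connected networks the conclusion also holds with the classical leak (Theorem~\ref{t2}). These proofs use exponentially rare events, such as a long silence of the whole network. For weak coupling we show that the probabilities of such events can be estimated without observing them. This gives a quasi-polynomial procedure for sparse networks with random quantized weights (Theorem~\ref{t3}), although exponential time is necessary in the worst case (Theorem~\ref{t4}). To our knowledge, these are the first results that recover the individual synapses of a spiking network from its summed activity.

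Several ideas are borrowed. \citet{F94} identified deterministic neural nets by analytic continuation, and the determination of a finite structure by pattern counts goes back to \citet{Lo67}. Our extrapolation step is the interpolation method of \citet{Ba16}, applied to an empirical generating function. The reconstruction from labeled walks is a form of shotgun assembly \citep{MR19}. The lower bound uses a random range of dependence in the manner of \citet{K90}.

Section~\ref{s2} discusses the experimental meaning of the results. Sections~\ref{s3} and~\ref{s4} give the notation and the model. Theorems~\ref{t1} and~\ref{t2} are stated in Section~\ref{s5}, and Theorems~\ref{t3} and~\ref{t4} in Section~\ref{s6}. The proofs are in Section~\ref{s7}, and Section~\ref{s8} concludes.

\section{Experimental significance}\label{s2}

Connectivity studies usually begin with spike sorting, which assigns each spike to a cell by its waveform. The population count is what remains when this step fails completely, and its filtered, noisy version is the simplest model of a field potential. Our results separate two reasons why such a signal might fail to reveal a synapse: the information may be absent, or it may take too long to collect. In the model studied here the information is always present, and the time needed to collect it depends strongly on the network. These are statements about what is possible in principle. Our bounds are far above the length of real recordings.

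\section{Notations}\label{s3}

Random variables are written in uppercase, $S_a^b$ stands for $(S_a,\dots,S_b)$, and $\II\{\cdot\}$ is an indicator. For a complex vector $\zeta$ and an integer vector $s$ we put $\zeta^s=\prod_t\zeta_t^{s_t}$. Polydiscs have the same radius in all coordinates. The letters $c$ and $C$, without indices, denote positive absolute constants. We use the functions
\[
\phi(v)=\frac{e^v}{1+e^v},\qquad E(v)=\frac{e^v-1}{v},\quad E(0)=1 .
\]
The function $E$ is entire, and it is positive on $\RR$.

\section{Neuronal Network Model}\label{s4}

A \emph{network} is a real matrix $W=(\omega_{j\to i})$ with zero diagonal, indexed by a set $I$ of $N$ neurons. A \emph{synapse} is a pair $j\to i$ with $\omega_{j\to i}\neq0$. We write $W\cong W'$ if some bijection $\tau$ satisfies $\omega'_{\tau(j)\to\tau(i)}=\omega_{j\to i}$ for all $i,j$.

Let $X_t(i)=1$ if neuron $i$ spikes in bin $t\in\mathbb Z$, and $X_t(i)=0$ otherwise. Fix a maximal memory length $K\in\{2,3,\dots,\infty\}$. The age and the membrane potential of $i$ are
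\begin{gather}
\ell_t(i)=\min\bigl\{K-1,\ t-\sup\{s\le t:X_s(i)=1\}\bigr\},\nonumber\\
V_t(i)=2^{-\ell_t(i)}\sum_{j\in I}\omega_{j\to i}\sum_{s=t-\ell_t(i)+1}^{t}X_s(j),\label{pot}
\end{gather}
with $V_t(i)=0$ if the age is infinite. Given the past, the variables $X_{t+1}(i)$, $i\in I$, are independent and
\begin{equation}\label{dyn}
\PP\bigl(X_{t+1}(i)=1\mid X_{-\infty}^t\bigr)=\phi(V_t(i)).
\end{equation}
For finite $K$ this is the logistic model of \citet{FPSP24}. With $r=\max_i\sum_j|\omega_{j\to i}|$, a neuron of age $\ell$ has $|V_t(i)|\le r\ell2^{-\ell}\le r/2$.

The chain has a unique stationary law (Lemma~\ref{mix}), under which we work. We observe only the \emph{population count}
\[
S_t=\sum_{i\in I}X_t(i),\qquad 1\le t\le T .
\]
Let $P_L^W$ be the law of $S_1^L$, viewed as a vector indexed by $\mathbb N^L$. For $L\le T/2$, let $\hat P_L$ be the empirical law of the $T-L+1$ windows of length $L$. For larger $L$, put $\hat P_L=0$. Relabeling the neurons does not change the count, so $W$ can at best be recovered up to $\cong$.

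\section{Synaptic weights estimation}\label{s5}

Put $d(P,P')=\sum_{L\ge1}2^{-L}\|P_L-P'_L\|_2$. Let $\operatorname{pen}(W)$ be the number of synapses of $W$ plus $\lceil\max|\omega_{j\to i}|\rceil$.

\begin{definition}
Let $\hat N_T=\max_{t\le T}S_t$. The estimator $\hat W_T$ is any measurable choice of a minimizer of $\operatorname{pen}$ among the networks $W'$ with $\hat N_T$ neurons and $d(\hat P,P^{W'})\le T^{-1/3}$. It is zero if there is no such network.
\end{definition}

\begin{teo}\label{t1}
For every $N$ there is a finite $K_0=K_0(N)$ such that the following holds for all $K_0\le K\le\infty$ and every network $W$ with $N$ neurons.
\begin{enumerate}
\item \textbf{(Identifiability).} If a network $W'$, of any size, gives the same law to $S_0^{K_0}$ as $W$, then $W'\cong W$.
\item \textbf{(Consistency).} Let $\epsilon>0$. With probability tending to $1$ as $T\to\infty$, we have $\hat N_T=N$, and some relabeling of $\hat W_T$ has exactly the synapses of $W$, with the correct signs and with weights within $\epsilon$ of the true ones.
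\item \textbf{(Field potentials).} Let $Y_t=\sum_sh_sS_{t-s}+\eta_t$, where $h\ne0$ is a known finitely supported filter and $\eta$ is an independent Gaussian process of known law. The law of $Y$ determines $W$ up to relabeling.
\end{enumerate}
\end{teo}

The leak in \eqref{pot} discounts all inputs according to the age of the receiving neuron. In the classical model each input decays from its own arrival time:
\begin{equation}\label{classical}
\begin{gathered}
V_t(i)=(1-X_t(i))\Bigl(\mu V_{t-1}(i)+\sum_j\omega_{j\to i}X_t(j)\Bigr),\\
\PP\bigl(X_{t+1}(i)=1\mid X_{-\infty}^t\bigr)=\phi(b+V_t(i)).
\end{gathered}
\end{equation}
A low spontaneous firing rate corresponds to $b<0$.

\begin{teo}\label{t2}
Fix $0<\mu<1$ and $b\neq0$ in the model \eqref{classical}. If $W$ is strongly connected and $W'$ is any network whose stationary population count has the same law, then $W'\cong W$.
\end{teo}

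\section{Interaction graph estimation procedure}\label{s6}

We turn to the recording time. In this section $K=\infty$, and $r_0\le1/50$ is a small absolute constant fixed in the proofs. For $N\ge2$, an integer $q\ge1$ and $0<\theta\le r_0$, let $\mathcal W(N,q,\theta)$ be the set of networks with $N$ neurons and weights in $\theta\{-q,\dots,q\}$ such that
\[
\sum_j|\omega_{j\to i}|\le r_0\quad\text{and}\quad\sum_j|\omega_{i\to j}|\le r_0\qquad\text{for all }i .
\]
A \emph{walk} of length $m$ is a sequence of $m$ consecutive synapses, with repetitions allowed. Its \emph{label} is the sequence of their magnitudes $|\omega|/\theta$.

\begin{definition}
The network $W$ is $m$-\emph{addressable} if, for each neuron $i$, there are walks of length $m$ with labels $\alpha_i$ and $\beta_i$ such that every walk labeled $\alpha_i$ ends at $i$ and every walk labeled $\beta_i$ starts at $i$.
\end{definition}

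The procedure knows $N,q,\theta,m$, but not the addresses. It has four steps, whose details and parameters $L,p$ are given in Section~\ref{p3}.
\begin{enumerate}
\item Form $\hat Z(\zeta)=\sum_s\hat P_L(s)\zeta^s$. Let $\hat f$ be the Taylor polynomial of order $p$ of $\log\hat Z$ at $\mathbf 1=(1,\dots,1)$.
\item For sequences $s$ made of a few isolated spikes, estimate $P^W_L(s)/P^W_L(0)$ by the coefficient $\hat R(s)$ of $\zeta^s$ in $\exp(\hat f(\zeta)-\hat f(0))$.
\item Take fixed linear combinations of the $\hat R(s)$ and round them. This gives the number of walks with each label, and a signed version of these numbers.
\item Find the addresses from these numbers, and read off the weights.
\end{enumerate}

\begin{teo}\label{t3}
Let $m$ be odd and $\Lambda=m+q+\log(N/\theta)$.
\begin{enumerate}
\item \textbf{(Exact recovery).} Let $W\in\mathcal W(N,q,\theta)$ be $m$-addressable, $0<\delta<1$ and $T\ge\delta^{-1}\exp(\Lambda^C)$. With probability at least $1-\delta$, the procedure returns a relabeling of $W$. It uses at most $T\exp(\Lambda^C)$ arithmetic operations.
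\item \textbf{(Typical networks).} Let $m\ge3\log_2N$. Take any directed graph on $N$ neurons whose in-degrees and out-degrees lie between $2m$ and $D$, and let $q\ge4D^4$. Give its edges independent uniform magnitudes in $\{1,\dots,q\}$ and arbitrary signs. The resulting network is $m$-addressable with probability at least $1-2/N$.
\end{enumerate}
\end{teo}

For example, take $D=(\log N)^{O(1)}$, $q=4D^4$ and $\theta=r_0/(Dq)$. Then, on any graph as in item~2, $\exp((\log N)^{O(1)})$ bins of the count reveal the whole network with high probability. The addressability assumption cannot simply be dropped.

\begin{teo}\label{t4}
Let $N=2n\ge6$ and $0<\theta\le r_0$. Let $W$ consist of two directed rings of length $n$, and $W'$ of one directed ring of length $2n$, with all weights equal to $\theta$. The total variation distance between $P_T^W$ and $P_T^{W'}$ is at most $CTe^{-cN}$.
\end{teo}

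Both networks belong to $\mathcal W(N,1,\theta)$. Their counts have different laws by Theorem~\ref{t1}, but telling them apart takes exponential time.

\section{Proofs}\label{s7}

We first record the ergodic properties used in all the proofs.

\begin{lemma}\label{mix}
There is a unique stationary law. Under it, $N$ is the largest possible value of $S_t$, and $P_L^W$ is continuous in $W$. For $L\le T/2$,
\begin{equation}\label{var}
\EE\|\hat P_L-P^W_L\|_2^2\le4(L+t_*)/T,\qquad t_*=\phi(-r/2)^{-N}.
\end{equation}
If $K=\infty$ and $r\le1/50$, one can take $t_*=6N$. In that case, given any past up to time $0$, the law of $(X_t)_{t>k}$ is within $2N(2/3)^k$ of the stationary law in total variation.
\end{lemma}

\begin{proof}
Write $X_t(i)=\II\{U_t(i)\le\phi(V_{t-1}(i))\}$ with independent uniform variables $U_t(i)$. With probability $1/t_*$, all the uniform variables of a given bin are at most $\phi(-r/2)$. Then all neurons spike, whatever the past, and the past is forgotten. This gives existence and uniqueness, and it bounds the total variation distance in the statement by $\beta(k)=(1-1/t_*)^k$. The bound is locally uniform in $W$, which gives continuity.

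Let $H,H'$ be two windows of length $L$. The sum over $s$ of $\operatorname{Cov}(\II\{H=s\},\II\{H'=s\})$ is at most $1$. It is at most $\beta(k)$ if the windows are disjoint and separated by $k$ bins. Summing over pairs of windows gives \eqref{var}, since $\sum_{k\ge0}\beta(k)=t_*$.

For the last part, run two pasts with the same uniform variables, and let $\Delta_t(i)$ indicate a disagreement. Decomposing \eqref{pot} according to the age gives
\[
|V_t(i)-V'_t(i)|\le\sum_{\ell\ge1}2^{-\ell}\Bigl(r\ell\sum_{s=t-\ell}^t\Delta_s(i)+\sum_j|\omega_{j\to i}|\sum_{s=t-\ell+1}^t\Delta_s(j)\Bigr).
\]
Suppose that $\EE\Delta_s(j)\le(2/3)^s$ for all $j$ and $s\le t$, which is trivial for $t=0$. Since $\phi'\le1/4$ and $\sum_\ell\ell(\ell+2)(3/4)^\ell=108$, we get $\EE\Delta_{t+1}(i)\le27r(2/3)^t\le(2/3)^{t+1}$. Hence we may take $\beta(k)=2N(2/3)^k$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

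We compute the probability of a sequence of isolated spikes, as a sum over the neurons that may have emitted them. We then separate the terms of this sum, and choose terms that reveal the network.

\subsubsection{Isolated spikes}

A \emph{word} of $W$ is a sequence $\bj=(j_1,\dots,j_n)\in I^n$. Let $a(i,k)$ be the last index $a\le k$ with $j_a=i$, or $0$ if there is none. For $z=(z_0,\dots,z_n)$ put
\begin{gather*}
v_k(i)=2z_{a(i,k)}\cdots z_{k-1}\sum_{a(i,k)<l\le k}\omega_{j_l\to i},\\
\Phi_{\bj}(z)=\prod_{k=1}^n\Bigl(e^{z_{k-1}v_{k-1}(j_k)}\prod_{i\in I}\frac{E(z_kv_k(i))}{E(v_k(i))}\Bigr),\qquad
F_n^W=\sum_{\bj\in I^n}\Phi_{\bj}.
\end{gather*}
These functions are real analytic on $\RR^{n+1}$.

\begin{lemma}\label{formula}
Let $0=t_0<\dots<t_{n+1}\le K$ and $z_k=2^{-(t_{k+1}-t_k)}$. Given $S_0=N$, the probability that the spikes in bins $1,\dots,t_{n+1}$ are exactly those of $j_k$ at $t_k$, $1\le k\le n$, equals $2^{-Nt_{n+1}}\Phi_{\bj}(z)$.
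\end{lemma}

\begin{proof}
The probability is the product of $e^{X_{t+1}(i)V_t(i)}/(1+e^{V_t(i)})$ over $i$ and $0\le t<t_{n+1}$. For $t_k\le t<t_{k+1}$ we have $V_t(i)=2^{-(t-t_k)-1}v_k(i)$. In particular $V_{t_{k+1}-1}(i)=z_kv_k(i)$. Since
\[
\frac1{1+e^v}=\frac{E(v)}{2E(2v)},
\]
the product over each interval $[t_k,t_{k+1})$ telescopes.
\end{proof}

\begin{lemma}\label{finite}
There is $K_0(N)<\infty$ with the following property. If $K\ge K_0$ and two networks with $N$ neurons give the same law to $S_0^{K_0}$, then $F_n^W\equiv F_n^{W'}$ for every $n$.
\end{lemma}

\begin{proof}
The Taylor coefficients of $F_n^W-F_n^{W'}$ at $0$ are polynomials in $(W,W')$. By Hilbert's basis theorem there is $n_0=n_0(N)$ such that the identities for $n\le n_0$ imply all the others.

Let $n\le n_0$, and fix real values of all the variables but one, called $x$. Each $\Phi_{\bj}$ is a constant times $e^{\gamma x}$ times a quotient of products of at most $nN$ factors $E(\gamma'x)$, with real $\gamma,\gamma'$. After multiplication by all the denominators and by a power of $x$, the difference $F_n^W-F_n^{W'}$ takes the form $\sum_sp_s(x)e^{\gamma_sx}$. The $p_s$ are polynomials, and $\sum_s(1+\deg p_s)\le n_1$ for some $n_1=n_1(N)$. By Rolle's theorem, such a function vanishes identically or has fewer than $n_1$ real zeros.

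Take $K_0=(n_0+1)n_1$. By Lemma~\ref{formula}, the difference vanishes on the grid $\{2^{-1},\dots,2^{-n_1}\}^{n+1}$. Treating one variable at a time, we see that it vanishes everywhere.
\end{proof}

\subsubsection{Separation of words}

For a word $\bj$ and $1\le a\le k\le n$, define the \emph{charge} of \emph{row} $a$ at step $k$ by
\[
c_{a,k}=\II\{j_l\ne j_a\text{ for }a<l\le k\}\sum_{a<l\le k}\omega_{j_l\to j_a}.
\]
If $c_{a,k}\neq0$, we say that the neuron $j_a$ is \emph{charged} at step $k$. Different nonzero rows belong to different neurons. Let $\pi_k$ be the index $a<k$ with $j_a=j_k$ and $c_{a,k-1}\ne0$, or $0$ if there is none. Thus $\pi_k$ is the row emptied by the $k$th spike. Put $\pi_{n+1}=0$. The \emph{record} of $\bj$ is the family of all the $c_{a,k}$ and $\pi_k$. It does not mention the names of the neurons.

From now on $z_0=0$. With $x_{a,k}=2z_a\cdots z_{k-1}$, we have
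\begin{equation}\label{AB}
\begin{gathered}
\Phi_{\bj}=A_{n+1}\prod_{k=2}^n\frac{A_k}{B_k},\qquad B_k=\prod_{a<k}E(x_{a,k}c_{a,k}),\\
A_k=\exp(x_{\pi_k,k}\,c_{\pi_k,k-1})\prod_{a<k}E(x_{a,k}c_{a,k-1}),
\end{gathered}
\end{equation}
where the exponential is omitted if $\pi_k=0$.

Fix two networks $W,W'$, and let $M>0$ bound the absolute values of all their weights. A word is \emph{clean} if at each step $k\le n$ one of the following holds:
\begin{itemize}
\item no nonzero charge becomes zero;
\item $\pi_k\ne0$ and $|c_{\pi_k,k-1}|>M$.
\end{itemize}
Below, $\sum\pm$ is a sum over words of both networks, with the sign $+$ for those of $W$ and $-$ for those of $W'$.

\begin{lemma}\label{sep}
If $F_n^W\equiv F_n^{W'}$ and $\bj^*$ is a clean word of length $n$, then $W$ and $W'$ have the same number of words with the record of $\bj^*$.
\end{lemma}

\begin{proof}
Let $\mathcal J_k$ be the set of words of either network that agree with $\bj^*$ in $\pi_l$ and in $(c_{a,l-1})_a$ for all $k\le l\le n+1$. The set $\mathcal J_{n+2}$ contains all words. Put $\Psi_k=\prod_{l=2}^kA_l/B_l$, a function of $z_1,\dots,z_{k-1}$. We show that, for $2\le k\le n+1$,
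\begin{equation}\label{step}
\sum_{\mathcal J_{k+1}}\pm\Psi_{k-1}A_k\equiv0\quad\Longrightarrow\quad\sum_{\mathcal J_k}\pm\Psi_{k-1}\equiv0 .
\end{equation}
For $k=n+1$ the left side is our hypothesis. For $k\ge3$ the function $B_{k-1}$ is common to all words of $\mathcal J_k$, so the right side gives the left side for $k-1$. For $k=2$ the right side is the assertion of the lemma.

To prove \eqref{step}, fix $z_1,\dots,z_{k-2}$, and write $u=z_{k-1}$ and $x_{a,k}=\xi_au$. For a given word, abbreviate $c_a=c_{a,k-1}$, $\pi=\pi_k$ and $\mathcal N=\{a:c_a\ne0\}$. Stars refer to $\bj^*$. Then
\begin{equation}\label{expand}
A_k=u^{-|\mathcal N|}\,e^{u\xi_\pi c_\pi}\prod_{a\in\mathcal N}\frac{e^{u\xi_ac_a}-1}{\xi_ac_a}.
\end{equation}
This is a combination of functions $u^{-|\mathcal N|}e^{u\langle\xi,\gamma\rangle}$, with $\gamma_a\in\{0,c_a\}$ for $a\ne\pi$ and $\gamma_\pi\in\{c_\pi,2c_\pi\}$. The $\xi_a$ are distinct monomials. So, for almost all $z_1,\dots,z_{k-2}$, they are nonzero and different vectors $\gamma$ give different numbers $\langle\xi,\gamma\rangle$. The functions of $u$ belonging to different pairs $(|\mathcal N|,\gamma)$ are then linearly independent.

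If $\pi^*=0$, let $\Gamma$ contain only the vector $(c_a^*)_a$. Otherwise, let $\Gamma$ consist of the vectors obtained from it by multiplying the entry $\pi^*$ by $2,4,8,\dots$. Let $\mathcal T$ be the linear functional that adds the coefficients of the pairs $(|\mathcal N^*|,\gamma)$ with $\gamma\in\Gamma$.

Consider a word of $\mathcal J_{k+1}$ whose expansion \eqref{expand} contains such a pair. The support of $\gamma$ is $\mathcal N^*$ and is contained in $\mathcal N$, so $\mathcal N=\mathcal N^*$. Recall that, for $k\le n$, this word has the same charges as $\bj^*$ at step $k$.

Suppose that $\pi^*=0$. If $k\le n$, cleanness gives $c_{a,k}\ne0$ for all $a\in\mathcal N$, and hence $\pi=0$. The same is true by definition if $k=n+1$. It follows that $c_a=\gamma_a=c_a^*$ for all $a$.

Suppose that $\pi^*\ne0$. Then $|c_{\pi^*}|\ge|\gamma_{\pi^*}|/2>M$, while $c_{\pi^*,k}=0$. One synaptic input cannot cause this change, so $\pi=\pi^*$. Hence $c_a=c_a^*$ for $a\ne\pi$. The terms with $\gamma_\pi=2c_\pi$ and $\gamma_\pi=c_\pi$ have opposite coefficients, so their contributions to $\mathcal T$ cancel unless $c_\pi=c_\pi^*$.

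In both cases $\mathcal TA_k$ equals $\prod_{a\in\mathcal N^*}(\xi_ac_a^*)^{-1}$ on $\mathcal J_k$, and it vanishes on the rest of $\mathcal J_{k+1}$. This proves \eqref{step} for almost all $z$, and by continuity for all $z$.
\end{proof}

\subsubsection{Identifiability}

Let $W,W'$ be as in item~1. They have the same size by Lemma~\ref{mix}, so Lemmas~\ref{finite} and~\ref{sep} apply. We construct a bijection that maps each synapse of $W$ to a synapse of $W'$ with the same weight. This suffices, because the same construction with the roles exchanged shows that the two networks have equally many synapses.

A \emph{source component} is a strongly connected component that receives no synapse from outside. Choose one neuron, called a \emph{root}, in each source component of $W$, and let $R$ be the set of roots. Every neuron can be reached from $R$, and no synapse joins two roots.

\emph{Step 1: charging the network.} List the neurons as $i_1,\dots,i_N$, in order of nonincreasing distance from $R$. Each neuron outside $R$ then has a presynaptic neuron later in the list, and the roots come last. Let $w>0$ be a lower bound for the absolute values of the nonzero weights. Choose integers $m_N,\dots,m_1$ successively, so that
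\[
m_sw>M\Bigl(2N+1+\sum_{s'>s}m_{s'}\Bigr).
\]
Let $\bp$ be the word made of $m_1$ copies of $i_1$, then $m_2$ copies of $i_2$, and so on. Let $a(i)$ be the position of the last copy of $i$. For $i\notin R$, row $a(i)$ becomes nonzero in the first later block of a presynaptic neuron. From the end of that block on, its absolute value exceeds $(2N+1)M$. All other rows stay zero. Thus $\bp$ is clean, and it leaves exactly the roots uncharged.

In any word, each source component always contains an uncharged neuron: its member that spiked last, or any member if none has spiked. By Lemma~\ref{sep}, some word of $W'$ leaves exactly $|R|$ neurons uncharged. So $W'$ has at most as many source components as $W$. By symmetry, the numbers are equal.

Let $\bg$ be a word of either network whose first $|\bp|$ letters have the record of $\bp$. Put $\tau_{\bg}(i)=g_{a(i)}$ for $i\notin R$. These neurons are distinct, and they are the ones charged at step $|\bp|$. The set $R_{\bg}$ of the remaining neurons therefore has exactly one member in each source component, and no others. Define the \emph{type} of $v\in R_{\bg}$ as the vector of the weights from $v$ to $\tau_{\bg}(i)$, $i\notin R$. Let $\nu_{\bg}(x)$ be the number of members of type $x$. Then:
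\begin{itemize}
\item[(a)] No synapse joins two members of $R_{\bg}$.
\item[(b)] A member of $R_{\bg}$ that receives a synapse is the only one of its type.
\end{itemize}
To see (b), note that such a member projects to another neuron of its own source component. That neuron is one of the $\tau_{\bg}(i)$, and no other member of $R_{\bg}$ projects to it.

\emph{Step 2: matching the roots.} Let $\bff$ list every neuron of $W$ once, with the roots first. Let $\bo$ be any sequence of $l\le N$ roots, of types $x_1,\dots,x_l$. The concatenation $\bp\bo\bff$ is clean. Indeed, while roots spike, the nonzero rows are the $a(i)$ with $i\notin R$. Each of these stays above $M$ in absolute value until the spike of $i$ in $\bff$ empties it.

Let $\mathcal G$ be the set of words of either network with the record of $\bp\bff$. We claim that the words with the record of $\bp\bo\bff$ are exactly those obtained from some $\bg\in\mathcal G$ by inserting, after position $|\bp|$, members of $R_{\bg}$ of types $x_1,\dots,x_l$.

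To check this, consider a step after $|\bp|$ at which $\bp\bff$ or $\bp\bo\bff$ uses a root. The increments of the rows $a(i)$ force any word with the same record to use a member of $R_{\bg}$ of the same type. By (b), each inserted neuron either receives no synapse, or spikes again among the first $|R|$ of the last $N$ letters. By (a), it receives nothing from step $|\bp|$ until then. So its rows opened before the last $N$ letters are zero from step $|\bp|$ on, with or without the insertion. By (a) again, the other members of $R_{\bg}$ are not affected. Apart from creating zero rows, the insertion therefore only adds $x_1,\dots,x_l$ to the rows $a(i)$, just as the insertion of $\bo$ does. This proves the claim.

Lemma~\ref{sep} now gives $\sum_{\mathcal G}\pm\,\nu_{\bg}(x_1)\cdots\nu_{\bg}(x_l)=0$. Taking a linear combination of these identities, we obtain
\[
\sum_{\bg\in\mathcal G}\pm\prod_x\binom{\nu_{\bg}(x)}{\nu_{\bp}(x)}=0,
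\]
where $x$ runs over the types of the roots of $W$. All the products are nonnegative, and the word $\bp\bff$ contributes $+1$. Hence some word $\bg\in\mathcal G$ of $W'$ has $\nu_{\bg}\ge\nu_{\bp}$. Both functions have total mass $|R|$, so they are equal. Extend $\tau_{\bg}$ to a bijection $\tau$ that maps $R$ onto $R_{\bg}$ and preserves types.

\emph{Step 3: reading the synapses.} Let $j\to i$ be a synapse of $W$. If $j\in R$, then $i\notin R$, and $\tau$ preserves the weight because it preserves types.

Write $k(i)$ for the position in $\bp\bff$ of the last spike of $i$. For $i\notin R$ we have $\pi_{k(i)}=a(i)$, and so $g_{k(i)}=\tau(i)$. Now let $j\notin R$.

If $k(i)>k(j)$, then $i\notin R$. Comparing the increments of row $a(i)$ at step $k(j)$ gives $\omega_{j\to i}=\omega'_{\tau(j)\to\tau(i)}$.

If $k(i)<k(j)$, then row $k(i)$ changes by $\omega_{j\to i}\ne0$ at step $k(j)$, and it is not the row $\pi_{k(j)}$. Hence $\omega_{j\to i}=\omega'_{\tau(j)\to g_{k(i)}}$. This is the required identity if $i\notin R$. If $i\in R$, then $g_{k(i)}$ is a member of $R_{\bg}$ that has the type of $i$ and receives a synapse. By (b), it equals $\tau(i)$. This proves item~1.

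\subsubsection{Consistency}

By \eqref{var}, $\EE\,d(\hat P,P^W)=O(T^{-1/2})$. So, with probability tending to $1$, we have $\hat N_T=N$ and $d(\hat P,P^W)\le T^{-1/3}$. On this event $\operatorname{pen}(\hat W_T)\le\operatorname{pen}(W)$, so $\hat W_T$ lies in a fixed compact set, and $d(P^{\hat W_T},P^W)\le2T^{-1/3}$. By continuity and item~1, for large $T$ the matrix $\hat W_T$ is within $\epsilon$ of a relabeling of $W$. For small $\epsilon$, all the synapses of $W$ are then present with their signs, and the second term of $\operatorname{pen}$ is at least as large for $\hat W_T$ as for $W$. The inequality $\operatorname{pen}(\hat W_T)\le\operatorname{pen}(W)$ excludes any other synapse.

\subsubsection{Field potentials}

Gaussian characteristic functions have no zeros, so the law of $Y$ determines that of $h*S$. The Fourier transform $\hat h$ has finitely many zeros on the circle. Hence there are finite filters $h_n$ with $\hat h_n\hat h\to1$ in $L^2$ of the circle. By the proof of Lemma~\ref{mix}, $S$ has summable covariances, and therefore a bounded spectral density. It follows that $h_n*h*(S-\EE S_0)\to S-\EE S_0$ in mean square, for every network. This determines the law of $S-\EE S_0$, whose smallest possible value is $-\EE S_0$. So the law of $S$ is determined, and item~1 applies. \qed

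\subsection{Proof of Theorem \ref{t2}}

The potentials in \eqref{classical} are bounded by $r/(1-\mu)$, so the regeneration argument of Lemma~\ref{mix} applies. The two networks have the same size $N$, and we may assume $N\ge2$. The role of $E$ is now played by the entire function
\[
E_*(v)=\prod_{l\ge0}\frac{1+e^{b+\mu^lv}}{1+e^b},\qquad\text{which satisfies}\qquad\frac{1+e^b}{1+e^{b+v}}=\frac{E_*(\mu v)}{E_*(v)} .
\]
As $u\to+\infty$, dominated convergence gives $u^{-1}\log E_*(ux)\to x^+/(1-\mu)$ for real $x$.

For a word $\bj$, define the linear forms $\lambda_k(i)=\sum_{a(i,k)<l\le k}\omega_{j_l\to i}\,y_l$ in the variables $y_l$. With $y_k=\mu^{-t_k}$ we have $V_{t_k}(i)=\lambda_k(i)/y_k$. Up to a factor common to both networks, the probability in Lemma~\ref{formula} becomes
\begin{equation}\label{cl}
\prod_{k=1}^n\Bigl(e^{\lambda_{k-1}(j_k)/(\mu y_k)}\prod_i\frac{E_*(\lambda_k(i)/y_{k+1})}{E_*(\lambda_k(i)/y_k)}\Bigr).
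\end{equation}
This is a real analytic function of the ratios $z_k=y_k/y_{k+1}$ on $\RR^n$. The signed sum of \eqref{cl} over all words vanishes on $\{\mu,\mu^2,\dots\}^n$, so it vanishes identically.

By strong connectivity, $W$ has a word $\bj^*$ of even length $n$, with $\omega_{j^*_{k+1}\to j^*_k}\ne0$ for all $k<n$, that contains every neuron in each of its two halves. For $k\ge n/2$, the $N-1$ forms $\lambda_k(i)$ with $i\ne j^*_k$ begin with the distinct variables $y_{a(i,k)+1}$. They are therefore linearly independent. Let $\mathcal L_k$ denote the multiset of the $N$ forms of a word at step $k$. We show that some word of $W'$ has the same $\mathcal L_1,\dots,\mathcal L_n$ as $\bj^*$.

\emph{The last step.} Fix $y_1,\dots,y_n$ outside a countable union of hyperplanes, so that a relation $\lambda(y)=\mu^l\lambda'(y)$ between our forms holds only if it holds identically. The dependence of \eqref{cl} on $u=1/y_{n+1}$ is through $f_{\mathcal L_n}(u)$, where $f_{\mathcal L}(u)=\prod_{\lambda\in\mathcal L}E_*(u\lambda(y))$. Call two multisets \emph{equivalent} if one is obtained from the other by multiplying each form by an integer power of $\mu$. Let $\mathbb K$ be the field of quotients of finite sums $\sum_s\alpha_se^{\gamma_su}$ with real $\gamma_s$. For equivalent multisets, $f_{\mathcal L}/f_{\mathcal L'}\in\mathbb K$.

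The converse also holds. For small real $x\ne0$, the function $f_{\mathcal L}$ vanishes at $(-b+\sqrt{-1}\,\pi)/x$ to an order equal to the number of $\lambda\in\mathcal L$ with $\lambda(y)\in x\mu^{\mathbb Z}$. Here we use $b\ne0$. For inequivalent multisets, the quotient thus has zeros or poles with unbounded real parts. But a nonzero element of $\mathbb K$ has all its zeros and poles in a vertical strip.

Functions from different classes are linearly independent over $\mathbb K$, by a standard argument of difference algebra \citep[see][]{PS97}. Take a shortest relation $\sum_sg_s=0$, where the $g_s$ are nonzero $\mathbb K$-multiples of functions from different classes. We have $g_s(\mu u)=\rho_s(u)g_s(u)$ with $\rho_s\in\mathbb K$. The relation $\sum_s(\rho_s-\rho_1)g_s=0$ is shorter, so all the $\rho_s$ are equal. Then $g_2/g_1$ is meromorphic on $\mathbb C$ and invariant under $u\mapsto\mu u$. Its Laurent series at $0$ shows that it is constant, which is a contradiction.

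Hence the signed sum over the class of $\bj^*$ vanishes by itself. Let $\lambda^1,\dots,\lambda^{N-1}$ be the nonzero final forms of $\bj^*$, and restrict $y$ to the nonempty open set where they are all positive. The members of the class have exponential growth rates $\sum_i\mu^{l_i}\lambda^i(y)/(1-\mu)$. By linear independence, these are distinct for almost all $y$. So the coefficient of $f_{\mathcal L_n^*}$ vanishes on an open set, and by analyticity it vanishes identically.

\emph{The earlier steps.} Let $k\ge2$. Suppose that the signed sum of \eqref{cl}, with $n$ replaced by $k$ and $1/y_{k+1}=0$, vanishes over the words that share $\mathcal L_k,\dots,\mathcal L_n$ with $\bj^*$. The forms $\lambda_{k-1}(i)$ with $i\neq j_k$ are obtained from $\mathcal L_k$ by removing one zero form and setting $y_k=0$. Apart from common factors, the dependence on $u=1/y_k$ is therefore through $e^{u\lambda/\mu}E_*(u\lambda)$, where $\lambda=\lambda_{k-1}(j_k)$. Its growth rate is strictly increasing in $\lambda(y)$, so different forms $\lambda$ separate for almost all $y$. This gives the same statement for $k-1$. At $k=1$ all the remaining terms are equal and positive. Hence some word $\bg$ of $W'$ shares every $\mathcal L_k$ with $\bj^*$.

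\emph{Conclusion.} For $k\ge n/2$ the $N$ forms are distinct, so matching them defines a bijection $\tau_k$ between the two sets of neurons. The zero form belongs to the neuron that has just spiked, so $\tau_k(j_k^*)=g_k$. Setting $y_{k+1}=0$ shows that $\tau_{k+1}(i)=\tau_k(i)$ for $i\ne j^*_{k+1}$. Thus $\tau_k=\tau$ does not depend on $k$. The coefficients of $y_k$ give $\omega_{j_k^*\to i}=\omega'_{\tau(j_k^*)\to\tau(i)}$ for all $i$, and $j_k^*$ runs over all the neurons. \qed

\subsection{Proof of Theorem \ref{t3}}\label{p3}

Let $W\in\mathcal W(N,q,\theta)$, $P_L=P_L^W$ and $Z(\zeta)=\sum_sP_L(s)\zeta^s$. We write $\poly$ for any quantity bounded by $\Lambda^C$.

\subsubsection{Extrapolation to rare events}

We use the following case of the theorem of \citet{KP86}. Let complex weights $w(A)$ be assigned to the nonempty subsets of a finite set. Suppose that, for some $a>0$ and every point $v$,
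\begin{equation}\label{KP}
\sum_{A\ni v}|w(A)|e^{a|A|}\le a .
\end{equation}
Then the sum of $\prod_{A\in\mathcal A}w(A)$ over all families $\mathcal A$ of pairwise disjoint sets, including the empty family, is nonzero.

\begin{lemma}\label{zero}
If $r_0$ is a small enough absolute constant, $Z$ has no zeros in the open polydisc of radius $9/8$ centered at $\mathbf 1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{mix} and Hurwitz's theorem, it suffices to treat the chain conditioned on $S_{-k}=N$, for each $k\ge0$. The \emph{sites} are the pairs $(i,t)$ with $-k<t\le L$. Put $\zeta_t=1$ for $t\le0$. Up to the nonzero factor $\prod_t((1+\zeta_t)/2)^N$, the generating function is $\int e^Hd\nu$. Here $\nu$ is the product over sites of the complex measures $\zeta_t^x/(1+\zeta_t)$, $x\in\{0,1\}$, and
\[
H=\sum_{i,t}\Bigl(x_{t+1}(i)V_t(i)-\log\frac{1+e^{V_t(i)}}2\Bigr)=\sum_{i,t}\sum_{l\ge1}\gamma_l(x_{t+1}(i))\,V_t(i)^l,\qquad|\gamma_l|\le1 .
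\]
Each factor of $\nu$ has mass $1$. Since $|1+\zeta_t|^2=2+2|\zeta_t|^2-|\zeta_t-1|^2\ge47/64+2|\zeta_t|^2$, the Cauchy--Schwarz inequality bounds its total variation by $(64/47+1/2)^{1/2}<7/5$.

Expand $V_t(i)^l$ according to the age $\ell$ and to $l$ presynaptic sites $(j_1,s_1),\dots,(j_l,s_l)$. This gives $H=\sum_\alpha H_\alpha$. The term $H_\alpha$ has supremum norm at most $2^{-\ell l}\prod_{u}|\omega_{j_u\to i}|$. It depends on a set $B_\alpha$ of at most $\ell+2+l$ sites: those of $\{i\}\times[t-\ell,t+1]$ and the presynaptic ones. The bounds on the incoming and outgoing weights give, for every site $v$,
\[
\sum_{\alpha:\,v\in B_\alpha}\|H_\alpha\|_\infty(3/2)^{|B_\alpha|}\le\sum_{\ell,l\ge1}(\ell+2+l)(3/2)^{\ell+2+l}(r_0\ell2^{-\ell})^l\le Cr_0 .
\]
Let $a=1/30$ and $g_\alpha=\|e^{H_\alpha}-1\|_\infty(7e^a/5)^{|B_\alpha|}$. Since $7e^{2a}/5<3/2$, for small $r_0$ we have $\sum_{\alpha:\,v\in B_\alpha}g_\alpha e^{a|B_\alpha|}\le a$.

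Expand $e^H=\prod_\alpha(1+(e^{H_\alpha}-1))$, and group each finite family of indices into components connected by overlaps of the sets $B_\alpha$. This writes $\int e^Hd\nu$ as a sum over families of disjoint sets. The weight $w(A)$ is the sum of $\int\prod_{\alpha\in\Gamma}(e^{H_\alpha}-1)d\nu$ over the connected families $\Gamma$ whose sets have union $A$. So the left side of \eqref{KP} is at most the sum of $\prod_{\alpha\in\Gamma}g_\alpha$ over the connected families that cover $v$.

Let $\sigma_n$ be the supremum over $v$ of this sum restricted to $|\Gamma|\le n$. Removing an index $\alpha$ with $v\in B_\alpha$ leaves connected families that touch $B_\alpha$ at distinct sites. Hence $\sigma_{n+1}\le\sup_v\sum_{\alpha:\,v\in B_\alpha}g_\alpha(1+\sigma_n)^{|B_\alpha|}$. By induction $\sigma_n\le a$ for all $n$, which proves \eqref{KP}.
\end{proof}

\begin{lemma}\label{extra}
Let $Q=NL$, $\Delta=\|\hat P_L-P_L\|_1$ and $\epsilon=4\Delta(5Q)^p+2000Q(21/22)^p$. If $\epsilon\le1/2$ and $s\in\{0,1\}^L$ has $n$ ones, then
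\[
|\hat R(s)-P_L(s)/P_L(0)|\le15(3520Q)^n\epsilon .
\]
\end{lemma}

\begin{proof}
We apply one-variable inequalities on complex lines through the centers of the polydiscs. Let $f=\log Z$, with $f(\mathbf 1)=0$. On the polydisc of Lemma~\ref{zero}, $\operatorname{Re}f\le Q\log(17/8)\le Q$. The Borel--Carath\'eodory inequality gives $|f|\le88Q$ within radius $11/10$ of $\mathbf 1$.

Within radius $1/(4Q)$ of $\mathbf 1$, both $Z$ and $\hat Z$ are within $e^{1/4}-1$ of $1$, and they differ by at most $e^{1/4}\Delta$. So $|\log\hat Z-f|\le2\Delta$ there. Apply Cauchy's estimate to the homogeneous parts of $\log\hat Z-f$ of degree at most $p$, and to those of $f$ of higher degree. This gives $|\hat f-f|\le\epsilon$ within radius $21/20$ of $\mathbf 1$, and in particular within radius $1/20$ of $0$.

By Schwarz's lemma, $|f-f(0)|\le1$ within radius $1/(3520Q)$ of $0$. There $e^{\hat f-\hat f(0)}$ and $Z/Z(0)$ differ by at most $2e^2\epsilon\le15\epsilon$. Cauchy's estimate completes the proof.
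\end{proof}

For $2\le n\le2m+2$, put $G_n(z_1,\dots,z_{n-1})=F_n^W(0,z_1,\dots,z_{n-1},0)$. If all $|z_k|\le1/2$, every argument in \eqref{AB} has modulus at most $2(k-a)2^{-(k-a)}r_0\le1$. On the unit disc, $1/4\le|E|\le2$. So $G_n$ is holomorphic on this polydisc, and bounded there by $B=N^ne^{Cn^2}\le e^{\poly}$.

Let $L=3d$, and let $s$ have its ones at $d+1=t_1<\dots<t_n\le2d$. With $z_k=2^{-(t_{k+1}-t_k)}$, we claim that
\begin{equation}\label{silence}
\Bigl|\log\frac{P_L(s)}{P_L(0)}-\log G_n(z)\Bigr|\le3NLd\,2^{-d}.
\end{equation}
Fix the past up to time $0$ and a word $\bj$, and compare the corresponding path with the silent path. Their transition probabilities agree in the first $d$ bins. From time $d$ on, a neuron that has not yet spiked in the window has potential at most $d2^{-d}$ in absolute value. Replacing these potentials by $0$ changes the logarithm of the ratio of the two path probabilities by at most $2NLd2^{-d}$. By the computation in Lemma~\ref{formula}, the new ratio is $\Phi_{\bj}(0,z,z_n)$ with $z_n\le2^{-d}$. Replacing $z_n$ by $0$ changes its logarithm by at most $N2^{-d}$. These bounds are uniform in $\bj$ and in the past, which proves \eqref{silence}.

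\subsubsection{Counting walks}

For a word $\bj$, write $a_k=\omega_{j_{k+1}\to j_k}/\theta$, $1\le k<n$. Choose $b_k\in\{1,\dots,q\}$ for odd $k$, and $e_k\in\{1\}\cup\{2,4,6,\dots,2q\}$ for even $k$. Consider the integer
\begin{equation}\label{walk}
\sum_{\bj\in I^n}\ \prod_{k\text{ odd}}\II\{|a_k|=b_k\}\prod_{k\text{ even}}a_k^{e_k}.
\end{equation}

\begin{lemma}\label{count}
The integer \eqref{walk} is a linear combination of Taylor coefficients of $G_n$ at $0$ of total degree at most $J=\poly$. The weights of this combination do not depend on $W$, and their absolute values add up to at most $e^{\poly}$.
\end{lemma}

\begin{proof}
Let $\psi(x)=1/E(2x)=x\coth x-x=\sum_l\psi_lx^l$. Here $\psi_1=-1$, and Euler's formula for the Bernoulli numbers gives $|\psi_l|\ge\pi^{-l}$ for even $l$. Separating the factors with $a=k-1$ in \eqref{AB}, we get
\[
\Phi_{\bj}(0,z,0)=\Theta_{\bj}(z)\prod_{k=1}^{n-1}\psi(a_kx_k),\qquad x_k=\theta z_k,
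\]
where $\Theta_{\bj}$ is a power series with constant term $1$ in the products $z_a\cdots z_{a'}$, $a<a'$. Each such product contains a variable of odd index. If it contains $z_k$, it also contains $z_{k-1}$ or $z_{k+1}$. Hence the coefficient of $\prod_{k\text{ even}}x_k^{e_k}$ in $\Phi_{\bj}$ equals $\prod_{k\text{ odd}}\psi(a_kx_k)$ times a polynomial in the variables of odd index. This polynomial has degree at most $4q$ in each variable, and its constant term is $\prod_{k\text{ even}}\psi_{e_k}a_k^{e_k}$.

It is therefore enough to find, for $1\le b\le q$, a combination $\mathcal T_b$ of the first $\poly$ Taylor coefficients, with weights at most $e^{\poly}$, such that
\begin{equation}\label{dual}
\mathcal T_b\bigl(x^l\psi(ax)\bigr)=\II\{l=0,\ |a|=b\}\qquad(0\le l\le4q,\ a\in\{-q,\dots,q\}).
\end{equation}
Indeed, we then apply $\mathcal T_{b_k}$ in each variable of odd index, sum over $\bj$, and divide by $\prod\psi_{e_k}$. The change from $z$ to $x$ costs a factor of at most $\theta^{-J}$.

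Consider the functions $x^{l+1}\coth(bx)$, with $0\le l\le4q$ and $1\le b\le q$, together with $1,x,\dots,x^{4q+1}$. They are linearly independent. To see this, take the largest $b$ that occurs in a relation. At the points $\sqrt{-1}\,\pi(1/b+\mathbb Z)$ only $\coth(bx)$ has poles, so its polynomial coefficient has infinitely many zeros. On the span of these functions, let $\mathcal T_b$ be $1/b$ times the coordinate along $x\coth(bx)$. Then \eqref{dual} holds.

Multiplying an element of the span by $\prod_b(e^{2bx}-1)$ gives a solution of a linear differential equation with constant coefficients, of order $J_0=(4q+2)(1+q(q+1)/2)$. So a nonzero element cannot vanish to order $J_0$ at $0$. The matrix of the first $J_0$ Taylor coefficients of our basis therefore has full column rank. Its entries are rational, with numerators and a common denominator at most $e^{\poly}$. Cramer's rule gives the required expression for $\mathcal T_b$.
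\end{proof}

\subsubsection{Exact recovery}

Let $h\ge2$ be an integer. Suppose that we know $G_n$ within $\eta$ on the grid $\{2^{-h},\dots,2^{-h-J}\}^{n-1}$. Interpolate these values by a polynomial of degree at most $J$ in each variable. On the grid, $G_n$ differs from its Taylor polynomial of total degree $J$ by at most $2B\,2^{(1-h)(J+1)}$. Lagrange interpolation at $1,2^{-1},\dots,2^{-J}$ turns values bounded by $1$ into coefficients bounded by $2^{3J^2}$. After rescaling, we obtain each Taylor coefficient of total degree at most $J$ with an error of at most
\begin{equation}\label{err}
2^{3nJ^2}\bigl(2^{hJ}\eta+2^{J+2-h}B\bigr).
\end{equation}

By Lemma~\ref{count}, rounding gives all the integers \eqref{walk} exactly once \eqref{err} is below a threshold $e^{-\poly}$. We choose the parameters in order. First take $h=\poly$ so that the second term of \eqref{err} is below half the threshold. It then suffices to reach some $\eta=e^{-\poly}$. Next take $L=3d=\poly$, with $d\ge(2m+2)(h+J)$, so that the approximation \eqref{silence} has absolute error at most $\eta/2$. Finally, by Lemma~\ref{extra}, there are $p=\poly$ and $\Delta_0=e^{-\poly}$ such that every $\hat R(s)$ we use has error at most $\eta/2$ whenever $\Delta\le\Delta_0$. By Lemma~\ref{mix},
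\[
\PP(\Delta>\Delta_0)\le\frac{4(N+1)^L(L+6N)}{T\Delta_0^2},
\]
and this is at most $\delta$ for $T\ge\delta^{-1}\exp(\Lambda^C)$.

It remains to recover $W$ from the integers \eqref{walk}. On $\{-q,\dots,q\}$, the function $\II\{|a|=b\}$ with $b\ge1$ is a linear combination of $a^2,a^4,\dots,a^{2q}$. Reading words backwards, we thus know the number $\#(\alpha)$ of walks with any label $\alpha$ of length at most $2m+1$. Since $m+1$ is even, we may also take $n=2m+2$ and $e_{m+1}=1$. For labels $\alpha,\beta$ of length $m$, this gives the sum $\Sigma(\alpha,\beta)$ of $\omega_{i\to j}/\theta$ over all pairs of walks labeled $\alpha$ and $\beta$, where $i$ is the end of the first walk and $j$ is the start of the second.

Let $\mathcal B(i)$ be the set of labels of the walks of length $m$ that start at $i$. For each label $\alpha$ of length $m$, we know the set $\mathcal F(\alpha)$ of labels $\beta$ of length $m$ with $\#(\alpha\beta)>0$. It is the union of the $\mathcal B(i)$ over the ends $i$ of the walks labeled $\alpha$. Now $\mathcal F(\alpha_i)=\mathcal B(i)$, and $\beta_i$ lies in no $\mathcal B(j)$ with $j\ne i$. So the minimal nonempty sets among the $\mathcal F(\alpha)$ are exactly the $N$ distinct sets $\mathcal B(i)$. We use these sets as names for the neurons. Any $\alpha$ with $\mathcal F(\alpha)=\mathcal B(i)$ can serve as $\alpha_i$, and any label that lies in $\mathcal B(i)$ alone can serve as $\beta_i$. Then
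\[
\omega_{i\to j}=\theta\,\frac{\Sigma(\alpha_i,\beta_j)}{\#(\alpha_i)\,\#(\beta_j)} .
\]
Every step handles either power series in $\poly$ variables truncated at degree $\poly$, or lists of $e^{\poly}$ labels. This gives the bound on the number of operations, and proves item~1.

\subsubsection{Typical networks}

Call a synapse \emph{simple} if no other synapse leaving the same neuron has the same magnitude. This fails with probability at most $D/q\le1/16$. The synapses entering a given neuron leave different neurons, so they are simple independently. Among $2m$ of them, fewer than $m$ are simple with probability at most $2^{2m}16^{-m}\le N^{-6}$. The same holds in the reversed graph.

Next consider two walks $(e_1,\dots,e_m)$ and $(e'_1,\dots,e'_m)$, where the $e_k$ are distinct and $e'_k\ne e_k$ for all $k$. Equality of their labels partitions at least $m$ synapses into classes of equal magnitude, each with at least two members. So it has probability at most $q^{-m/2}$. The probability that some such pair has equal labels is at most $N^2D^{2m}q^{-m/2}\le N^22^{-m}\le1/N$.

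With probability at least $1-2N^{-5}-1/N\ge1-2/N$, none of these failures occurs. Working backwards from a neuron $i$, we can then build a walk of $m$ distinct simple synapses that ends at $i$. Any walk with the same label shares a synapse with it at the same position. By simplicity, the two walks coincide from there on. So this label can serve as $\alpha_i$. The reversed graph gives $\beta_i$. \qed

\subsection{Proof of Theorem \ref{t4}}

Place both networks on $\mathbb Z_n\times\{0,1\}$, and call the two coordinates the column and the sheet. The synapses are $(x-1,\sigma)\to(x,\sigma)$, except that in $W'$ the two synapses entering column $0$ change sheet. Start both chains with all neurons spiking at time $0$, run them for $T'=T+N$ bins, and discard the first $N$ bins. By Lemma~\ref{mix}, replacing the stationary laws in this way costs at most $4N(2/3)^N$ in total variation.

Use uniform variables $U_t(x,\sigma)$ as in Lemma~\ref{mix}, and put $\kappa_\rho=\sup_{\ell\ge\rho}\ell2^{-\ell}$. The \emph{range} $\rho(x,t)$ of a site $(x,t)$ is the least $\rho\ge0$ such that $|U_t(x,\sigma)-1/2|>\theta\kappa_\rho/4$ for both sheets. The ranges are independent, and $\PP(\rho(x,t)=\rho)\le\theta\kappa_{\rho-1}$ for $\rho\ge1$.

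Suppose that the range is $\rho$. If the neuron $(x,\sigma)$ has not spiked in bins $t-\rho,\dots,t-1$, its spiking probability is within $\theta\kappa_\rho/4$ of $1/2$, so $X_t(x,\sigma)=\II\{U_t(x,\sigma)\le1/2\}$. Otherwise its potential is determined by its own spikes and those of its predecessor in these bins. To each site of range $\rho\ge1$, attach the box $\{x-1,x\}\times[\max(1,t-\rho),t]$. Overlapping boxes form clusters, and each uncovered site is a cluster by itself. In either network, the spikes in a cluster are determined by the uniform variables of that cluster.

For each cluster that misses some column, let $x_0\in\{0,\dots,n-1\}$ be the first column missed. Exchange the two sheets at the sites of this cluster with $0\le x<x_0$. On the cluster, this transforms the wiring of $W$ into that of $W'$. The exchanges depend only on the ranges. Given the ranges, the pairs $(U_t(x,0),U_t(x,1))$ are independent and each is exchangeable. So the exchanged variables are again independent and uniform, and we use them to drive $W'$. If every cluster misses a column, the two population counts agree in every bin.

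A cluster that meets every column contains a chain of $\lfloor n/2\rfloor$ distinct boxes, each overlapping the next. Given a box of range $\rho$, there are at most $3(\rho+\rho'+1)\le9\rho\rho'$ positions for an overlapping box of range $\rho'$. The expected number of such chains is therefore at most
\[
nT'\Bigl(9\theta\sum_{\rho\ge1}\rho^2\kappa_{\rho-1}\Bigr)^{\lfloor n/2\rfloor}\le nT'\,2^{-\lfloor n/2\rfloor},
\]
provided that $r_0$ is small enough. Adding the error from the first paragraph completes the proof. \qed

\section{Final remarks}\label{s8}

\citet{FPSP24} value variable-length memory because it is biologically plausible and because it merges transition probabilities. Our results show a further consequence. It makes the summed activity a complete invariant of the network, which fails for the two models without reset described in the introduction.

The results have limits. The neurons share a known rate function and leak, and all contribute equally to the count. The bound $K_0(N)$ comes from Hilbert's basis theorem and is not explicit, and we do not know whether a memory length independent of $N$ suffices. For the classical leak we have treated only strongly connected networks. Theorem~\ref{t3} requires weak coupling and quantized weights, and we have not shown that its quasi-polynomial bound is optimal. Whether a polynomial recording time suffices for typical sparse networks remains open.

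\end{document}
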